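\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Po}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Optimal Length of the Sharp Threshold Interval\\ for Randomly-Generated Data Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are segmented by joining all points within distance $r$ of each other, the outcome changes over a short interval of radii. For $n$ uniform points in $[0,1]^d$, $d\ge2$, it is shown that every increasing graph property rises in probability from $\epsilon$ to $1-\epsilon$ on an interval of length at most $C_d(\log(1/\epsilon)/n)^{1/d}$. The order is best possible in both $n$ and $\epsilon$. This removes every factor of $\log n$ from the bounds of Goel, Rai and Krishnamachari, and disproves their conjecture that the logarithm is needed for $d\ge3$. For the planar property that one cluster holds a fixed proportion of the points, the interval is shown to have length asymptotic to a constant times $1/n$. The transition is Gaussian, and the critical radius is located to within $o(1/n)$.
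\end{abstract}

\tableofcontents

\section{Introduction and Related Works}

A simple way to segment a set of data points is to join two points whenever their distance is at most $r$ and to read off the clusters. Small radii leave many clusters, while large radii merge most of the data into one. If the data are random, then any property that is preserved by adding edges has a critical radius $r_0$, at which its probability is $\frac12$. Around $r_0$ lies an interval, of length $\Delta(n,\epsilon)$, on which the probability rises from $\epsilon$ to $1-\epsilon$. This paper determines how long that interval can be, for $n$ independent uniform points in $[0,1]^d$.

In \cite[Thm.\ (1.1)]{Goel}, Goel, Rai and Krishnamachari prove that, for every increasing property and fixed $\epsilon$,
\begin{equation}\label{grk}
\Delta(n,\epsilon)=
\begin{cases}
O(n^{-1/2}\log^{3/4}n), & d=2,\\
O(n^{-1/d}\log^{1/d}n), & d\ge3.
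\end{cases}
\end{equation}
They match two independent samples, using the bottleneck matching theorems of \cite{Leighton,Shor}, in which these logarithms are unavoidable. Their best lower bound is of order $(\log(1/\epsilon)/n)^{1/d}$. In \cite[Sec.\ 6]{Goel}, they conjecture that \eqref{grk} is tight for $d\ge3$ and can be lowered to $O(\sqrt{\log n/n})$ for $d=2$. To our knowledge, \eqref{grk} has remained the best general bound. In \cite{Narayanan}, Narayanan shows that every increasing property has a threshold, in the sense of a transition within constant multiples of $r_0$, and asks which of these thresholds are sharp.

In \cite{Cai}, Cai, Jia and Sha study the planar property that one cluster contains a proportion $\rho>\frac12$ of the points. They bound the interval of point densities by the reciprocal of the logarithm of the area. In \cite{Murphy}, which is our starting point, Murphy treats the same property as a function of the radius, with a view to image segmentation. There, the length is stated to be $\Theta(r_0\log^{1/4}n)$, and the probabilities on either side of $r_0$ are estimated by
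\begin{equation}\label{murphy}
(\tfrac12+\epsilon_1)M^{-c|r-r_0|},
\end{equation}
where $M$ is of order $\sqrt n$ and $\rho$ is shifted by a small $\delta$.

Our main result, thm.\ (\ref{tails}), replaces \eqref{murphy} by
\[
\tfrac12\exp\big(-cM|r-r_0|-c^2M^2|r-r_0|^2\big),\qquad M=\sqrt n .
\]
It needs neither $\epsilon_1$ nor $\delta$, it applies to every increasing property, and it has a version in every dimension $d\ge2$. It follows that
\[
\Delta(n,\epsilon)\le C_d\left(\frac{\log(1/\epsilon)}{n}\right)^{1/d},
\]
which matches the lower bound of \cite{Goel}. Thus, their conjecture is false for $d\ge3$, and for $d=2$ more is true than was conjectured.

For the particular property of \cite{Cai,Murphy}, the interval is much shorter still. In \cite{Penrose}, it is shown that the order of the largest cluster is asymptotically normal at each fixed supercritical density, and in \cite{Chen} its mean is expanded. Building on these results and on \cite{Last}, we show in thm.\ (\ref{gauss}) that the length is asymptotic to a constant times $1/n$. In particular, the order $r_0\log^{1/4}n$ in \cite{Murphy} is valid only as an upper bound. No result of \cite{Murphy} is used in our proofs.

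In sec.\ (\ref{proc}), the method is outlined. In sec.\ (\ref{rgg}), the general bound and its optimality are proven. In sec.\ (\ref{poisson}), the largest cluster is studied for a Poisson number of points. In sec.\ (\ref{calc}), its critical radius and interval length are calculated.

\section{Procedure}\label{proc}

Rather than match two samples, we study the radius $R$ at which one sample acquires the property. This radius does not depend on the order of the points, and it changes by at most $2t$ if each point moves by at most $t$. Consequently, the gradients of $R$ with respect to the $n$ points have total length at most $2$, so that each has mean length at most $2/n$. The Sobolev inequality, applied to the position of one point, then bounds the influence of that point on the event $\{R\le r\}$ by a constant times $n^{-1}\frac{d}{dr}\PP(R\le r)$. Here, influence is measured in $L^p$ with $p=d/(d-1)$.

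The main step is an inequality in the other direction, lem.\ (\ref{influence}). For a symmetric event of probability $a\le\frac12$, the influence is at least a constant times $a(\log(1/a)/n)^{1/p}$. The two bounds together give a differential inequality for the distribution of $R$, which is integrated in the usual way \cite[Ch.\ 2]{Ledoux}.

Lem.\ (\ref{influence}) is related to the isoperimetric inequalities of Talagrand \cite{Talagrand} and of Bobkov and G\"otze \cite{Bobkov}, and martingale proofs of inequalities of that kind appear in \cite{Eldan}. Those inequalities concern the mean of a Euclidean norm taken over all coordinates. We need the mean contribution of a single coordinate, which they do not control at the required order. Symmetry supplies it, because it allows all $n$ increments of the martingale that reveals the points to be dominated by one other martingale.

For the largest cluster, a change of radius is converted by scaling into a change in the number of points. A standard finite range approximation gives a joint normal limit for the cluster and the number of points of a Poisson process. We then condition on the number of points by the monotonicity argument of Nerman and Janson \cite{Nerman,Janson}.

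\section{Random Geometric Graphs}\label{rgg}

\subsection{Definitions}

Let $d,n\ge2$, $\B=[0,1]^d$ and $p=d/(d-1)\in(1,2]$. Let $\X_n=(X_1,\dots,X_n)$ consist of independent uniform points of $\B$. The Euclidean norm is written $|\cdot|$.

\begin{definition}
For $x\in\B^n$ and $r\ge0$, the graph $G(x;r)$ has vertices $1,\dots,n$, with distinct $i,j$ joined when $|x_i-x_j|\le r$.
\end{definition}

\begin{definition}
An \emph{increasing property} $\A$ is a set of graphs on $\{1,\dots,n\}$ that is closed under relabeling vertices and under adding edges. To avoid trivial cases, it must contain the complete graph and not the edgeless graph. Write $\A^r=\{G(\X_n;r)\in\A\}$ and
\[
r(n,\epsilon)=\inf\{r>0:\PP(\A^r)\ge\epsilon\}.
\]
The \emph{critical radius} is $r_0=r(n,\frac12)$. For $\epsilon\in(0,\frac12)$, the \emph{interval length} is $\Delta(n,\epsilon)=r(n,1-\epsilon)-r(n,\epsilon)$.
\end{definition}

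\begin{definition}
A subset of $\B^n$, or a function on $\B^n$, is \emph{symmetric} if it is invariant under all permutations of the $n$ points. A function $F:\B^n\to\mathbb R$ is \emph{admissible} if it is symmetric and $|F(x)-F(y)|\le\max_i|x_i-y_i|$ for all $x,y$.
\end{definition}

\begin{definition}
For a bounded measurable $f$ on $\B^n$ and $x\in\B^{n-1}$, let
\[
V_f(x)=\Big\|f(x,\cdot)-\int_\B f(x,y)\,dy\Big\|_{L^p(\B)}.
\]
The \emph{influence of a point} on $f$ is $I(f)=\EE[V_f(X_1,\dots,X_{n-1})]$. For a set $A$, write $I(A)=I(1_A)$, so that $I(A)=I(A^c)$.
\end{definition}

\subsection{An Important Result}

The geometry of $\B$ enters through the classical Sobolev--Poincar\'e inequality, which holds on every bounded convex domain; see \cite{Mazya}.

\begin{theorem}\label{sobolev}
There is a constant $\kappa=\kappa(d)$ such that every Lipschitz function $g:\B\to\mathbb R$ satisfies
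\[
\Big\|g-\int_\B g\Big\|_{L^p(\B)}\le\kappa\int_\B|\nabla g|.
\]
\end{theorem}

For the rest of this section, set
\[
c_d=\frac{1}{20\,d\,\kappa\,(2d-2)^{1/p}},\qquad
\Psi(t)=\exp\Big\{-\big((\log2)^{1/d}+c_d\,n^{1/d}\,t\big)^d\Big\}.
\]

\subsection{Continuity Results}

\begin{lemma}\label{radius}
For an increasing property $\A$, let $R(x)=\min\{r\ge0:G(x;r)\in\A\}$. Then $R/2$ is admissible, $\A^r=\{R(\X_n)\le r\}$, and $\PP(\A^r)$ is continuous in $r$. In particular, $\PP(\A^{r_0})=\frac12$.
\end{lemma}

\begin{proof}
The minimum exists and is one of the distances $|x_i-x_j|$, $i\ne j$. The distances $|X_i-X_j|$ have no atoms, so neither does $R(\X_n)$. The description of $\A^r$ follows from closure under adding edges, and the symmetry of $R$ from closure under relabeling. If $\max_i|x_i-y_i|=t$, then $G(x;r)\subseteq G(y;r+2t)$ by the triangle inequality, as in \cite[Lem.\ (2.1)]{Goel}. Hence $R(y)\le R(x)+2t$, and likewise with $x$ and $y$ exchanged.
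\end{proof}

\begin{lemma}\label{derivative}
Let $F$ be admissible and let $H(t)=\PP(F(\X_n)\le t)$. At each point $t$ where $H$ is differentiable,
\[
I(\{F\le t\})\le\frac{\kappa}{n}H'(t).
\]
\end{lemma}

\begin{proof}
For $\eta>0$, let $f_\eta=\min\{1,\max\{0,(t+\eta-F)/\eta\}\}$. Then $\eta f_\eta$ is admissible, so $f_\eta$ is differentiable almost everywhere, by Rademacher's theorem. Write $\nabla_i$ for the gradient in the $i$th point, and consider an interior point of differentiability. Moving each $x_i$ at unit speed in the direction of $\nabla_if_\eta$ shows that $\sum_i|\nabla_if_\eta|\le1/\eta$. The gradient vanishes wherever $f_\eta$ equals $0$ or $1$, since these are extreme values. Hence, almost everywhere,
\[
\sum_{i=1}^n|\nabla_if_\eta|\le\frac1\eta1_{\{t<F<t+\eta\}}.
\]
By symmetry, the $n$ terms have the same mean. Applying thm.\ (\ref{sobolev}) in the last point and integrating over the others gives
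\[
I(f_\eta)\le\kappa\,\EE|\nabla_nf_\eta(\X_n)|\le\frac\kappa n\cdot\frac{H(t+\eta)-H(t)}{\eta}.
\]
As $\eta\to0^+$, $f_\eta\to1_{\{F\le t\}}$ pointwise. So $I(f_\eta)\to I(\{F\le t\})$, by bounded convergence.
\end{proof}

\subsection{Continuum Sharp Threshold Interval Length}

The next two theorems are the main results. They are proven after two lemmas.

\begin{theorem}\label{tails}
For all $d,n\ge2$ and every increasing property $\A$,
\[
\PP(\A^r)\le\Psi(r_0-r)\quad\text{for }0\le r\le r_0,
\]
and
\[
\PP(\A^r)\ge1-\Psi(r-r_0)\quad\text{for }r\ge r_0.
\]
\end{theorem}

For $d=2$ and $M=\sqrt n$, expanding the square gives $\Psi(t)\le\frac12\exp(-c_2Mt-c_2^2M^2t^2)$, the form quoted in the introduction.

\begin{theorem}\label{length}
For all $d,n\ge2$, every increasing property and every $\epsilon\in(0,\frac12)$,
\[
\Delta(n,\epsilon)\le\frac{2}{c_d}\cdot\frac{(\log(1/\epsilon))^{1/d}-(\log2)^{1/d}}{n^{1/d}}.
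\]
\end{theorem}

\begin{lemma}\label{influence}
If $A\subseteq\B^n$ is measurable and symmetric, and $a=\PP(\X_n\in A)\in(0,\frac12]$, then
\[
I(A)\ge\frac a{10}\left(\frac{(p-1)\log(1/a)}{2n}\right)^{1/p}.
\]
\end{lemma}

\begin{proof}
Identify $A$ with the event $\{\X_n\in A\}$. Let $\F_k=\sigma(X_1,\dots,X_k)$ and $V=V_{1_A}$, and define the non-negative martingales
\[
Z_k=\PP(A\mid\F_k),\qquad W_k=\EE[V(X_1,\dots,X_{n-1})\mid\F_k].
\]
Thus $Z_0=a$, $Z_n=1_A$ and $W_0=I(A)$.

\emph{Step 1: the increments.} Let $0\le k<n$. Given $(X_1,\dots,X_k)=x$ and $X_{k+1}=y$, symmetry allows $y$ to be moved to the last position, so that
\[
Z_{k+1}-Z_k=\int_{\B^{n-1-k}}\Big(1_A(x,z,y)-\int_\B1_A(x,z,y')\,dy'\Big)\,dz .
\]
By Minkowski's integral inequality, the $L^p(dy)$ norm of this expression is at most $\int V(x,z)\,dz$. That is,
\begin{equation}\label{increment}
\EE\big[|Z_{k+1}-Z_k|^p\mid\F_k\big]\le W_k^p .
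\end{equation}
In particular $I(A)>0$, since otherwise $1_A=a$ almost surely.

\emph{Step 2: a stopping time.} Let $b=10I(A)/a$. Let $T$ be the first $k\le n-1$ such that $W_k>bZ_k$, and let $T=n$ if there is none. Then
\begin{equation}\label{stop}
\PP(A\cap\{T<n\})=\sum_{k<n}\EE[Z_k1_{\{T=k\}}]
\le\frac1b\sum_{k<n}\EE[W_k1_{\{T=k\}}]\le\frac{I(A)}b=\frac a{10}.
\end{equation}

\emph{Step 3: an upper bound on entropy.} Let $\psi(h)=h\log h$, with $\psi(0)=0$. On $\{k<T,\ Z_k>0\}$, put $h=Z_{k+1}/Z_k$, which has conditional mean $1$. By prop.\ (\ref{entropy}) and ineq.\ \eqref{increment},
\begin{align*}
\EE\big[\psi(Z_{k+1}/a)-\psi(Z_k/a)\mid\F_k\big]
&=\frac{Z_k}a\,\EE\big[\psi(h)-(h-1)\mid\F_k\big]\\
&\le\frac{Z_k}a\cdot\frac{(W_k/Z_k)^p}{p-1}
\le\frac{Z_k}a\cdot\frac{b^p}{p-1}.
\end{align*}
On $\{Z_k=0\}$, also $Z_{k+1}=0$ almost surely, and the increment vanishes. Summing over $k<T$ and using $\EE[Z_k]=a$ and $\psi(Z_0/a)=0$ yields
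\begin{equation}\label{upper}
\EE[\psi(Z_T/a)]\le\frac{nb^p}{p-1}.
\end{equation}

\emph{Step 4: a lower bound on entropy.} Let $D=A\cap\{T=n\}$. By ineq.\ \eqref{stop}, $\PP(D)=wa$ for some $w\in[\frac9{10},1]$. On $D$, we have $Z_T=1$. Since $\EE[Z_T]=a$, the variable $Y=(Z_T/a)1_{D^c}$ has mean $1-w\le\frac1{10}$. The function $\psi$ is convex, and it decreases on $[0,1/e]$. So $\EE[\psi(Y)]\ge\psi(1-w)\ge\psi(\frac1{10})$, and
\[
\EE[\psi(Z_T/a)]=w\log\frac1a+\EE[\psi(Y)]
\ge\frac9{10}\log\frac1a-\frac{\log10}{10}\ge\frac12\log\frac1a,
\]
because $\log10\le4\log2\le4\log(1/a)$. Comparison with ineq.\ \eqref{upper} gives $b^p\ge(p-1)\log(1/a)/(2n)$, which is the claim.
\end{proof}

\begin{lemma}\label{concentration}
Let $F$ be admissible, let $H$ be the distribution function of $F(\X_n)$ and let $m=\inf\{u:H(u)\ge\frac12\}$. For every $t>0$,
\[
H(m-t)\le\Psi(2t)\qquad\text{and}\qquad1-H(m+t)\le\Psi(2t).
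\]
\end{lemma}

\begin{proof}
Let $a(u)=\min\{H(u),1-H(u)\}$. Apply lem.\ (\ref{influence}) to $\{F\le u\}$ or to its complement, and combine it with lem.\ (\ref{derivative}). Since $p-1=1/(d-1)$ and $1-1/p=1/d$, for almost every $u$ with $a(u)>0$,
\begin{equation}\label{ode}
H'(u)\ge2d\,c_d\,n^{1/d}\,a(u)\Big(\log\frac1{a(u)}\Big)^{1-1/d}.
\end{equation}
For the second claim, we may assume $H(m+t)<1$. On $[m,m+t]$, the function $g=(\log(1/(1-H)))^{1/d}$ is finite and non-decreasing, and $g(m)\ge(\log2)^{1/d}$. By ineq.\ \eqref{ode}, $g'\ge2c_dn^{1/d}$ almost everywhere on this interval. The increase of a non-decreasing function is at least the integral of its derivative. Hence $g(m+t)\ge(\log2)^{1/d}+2c_dn^{1/d}t$, as required.

For the first claim, we may assume $H(m-t)>0$. Then $0<H<\frac12$ on $[m-t,m-\eta]$ for $0<\eta<t$. Apply the same argument there to the non-increasing function $(\log(1/H))^{1/d}$, and let $\eta\to0^+$.
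\end{proof}

\begin{proof}
\textit{(Theorem \ref{tails})} By lem.\ (\ref{radius}), $F=R/2$ is admissible, with $m=r_0/2$. For $r\ne r_0$, apply lem.\ (\ref{concentration}) with $t=|r-r_0|/2$. For $r=r_0$, both sides of each inequality equal $\frac12$.
\end{proof}

\begin{proof}
\textit{(Theorem \ref{length})} Let $t>0$ solve $\Psi(t)=\epsilon$. By thm.\ (\ref{tails}), $\PP(\A^{r_0+t})\ge1-\epsilon$, and $\PP(\A^r)<\epsilon$ for $r<r_0-t$. So $\Delta(n,\epsilon)\le2t$, which is the stated bound.
\end{proof}

\subsection{Optimality and Some Consequences}

The example that shows thm.\ (\ref{length}) to be optimal is due to \cite[Thms.\ (1.2), (3.3)]{Goel}. A proof is included to make the range of $\epsilon$ explicit.

\begin{proposition}
If $\A$ consists of the complete graph and $4(16d)^d\le\log(1/\epsilon)\le n$, then
\[
\Delta(n,\epsilon)\ge\frac1{8\sqrt d}\left(\frac{\log(1/\epsilon)}{2n}\right)^{1/d}.
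\]
\end{proposition}

\begin{proof}
Here $R$ is the diameter of the sample. Define $u>0$ by $(2u)^d=\log(1/\epsilon)/(2n)\le\frac12$. The $2^d$ corner cubes of side $u$ are all empty with probability $(1-(2u)^d)^n\ge e^{-2n(2u)^d}=\epsilon$. In that case each point has a coordinate in $[u,1-u]$, so $R^2\le d-1+(1-u)^2\le d-u$. Hence $r(n,\epsilon)\le\sqrt d-u/(2\sqrt d)$.

Let $w=(2/n)^{1/d}$. Two given opposite corner cubes of side $w$ are both occupied with probability at least $1-2e^{-2}>\frac12$. Hence $r(n,1-\epsilon)\ge r_0\ge\sqrt d(1-2w)$. The hypothesis gives $u\ge8dw$, so $\Delta(n,\epsilon)\ge u/(4\sqrt d)$.
\end{proof}

\begin{corollary}
For any sequence of increasing properties with $nr_0^d\to\infty$ and any fixed $\delta\in(0,1)$,
\[
\PP(\A^{(1-\delta)r_0})\to0\qquad\text{and}\qquad\PP(\A^{(1+\delta)r_0})\to1 .
\]
\end{corollary}

\begin{proof}
In thm.\ (\ref{tails}), $\Psi(\delta r_0)\le\exp(-c_d^d\delta^dnr_0^d)\to0$.
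\end{proof}

So, for properties invariant under relabeling on the cube, the threshold is sharp in the multiplicative sense whenever the critical mean degree diverges, however slowly. This is a partial answer to \cite[Question (6.2)]{Narayanan}. To reach the same conclusion, \eqref{grk} requires the mean degree to outgrow $\log^{3/2}n$ for $d=2$ and $\log n$ for $d\ge3$.

\begin{corollary}
Let $\X_n'$ be an independent copy of $\X_n$ and let $B_n=\min_\pi\max_i|X_i-X'_{\pi(i)}|$, where $\pi$ ranges over permutations. Then $\Var(B_n)=O(n^{-2/d})$.
\end{corollary}

\begin{proof}
Integrating the tails in lem.\ (\ref{concentration}) shows that admissible functions have variance $O(n^{-2/d})$, uniformly. For fixed $\X'_n$, $B_n$ is an admissible function of $\X_n$, and $\EE[B_n\mid\X_n']$ is an admissible function of $\X_n'$. The law of total variance gives the result.
\end{proof}

This explains the loss in \eqref{grk}. The logarithms belong to the size of $B_n$ and not to its fluctuations. For $d=2$, the leading constant of $\EE[B_n]$ is identified in \cite{Cheng}, through a Gaussian approximation whose concentration is obtained from Borell's inequality and planar isoperimetry.

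\begin{remark}
Invariance under relabeling cannot be dropped, since the event that vertices $1$ and $2$ are joined has an interval whose length does not depend on $n$. On the other hand, thms.\ (\ref{tails}) and (\ref{length}) hold with the same proof, and another constant, on any convex body with a density bounded away from $0$ and $\infty$, because thm.\ (\ref{sobolev}) does.
\end{remark}

\section{Poisson Model}\label{poisson}

From now on, $d=2$. The letters $c,C$ denote positive constants that depend only on the density $\lambda$ and may change from line to line.

\subsection{Definitions}

Let $\Po$ be a Poisson process of density $\lambda$ on $\mathbb R^2$. The \emph{clusters} of a locally finite set are the components of the graph that joins its points at Euclidean distance at most $1$. Diameters are measured in the norm $\|\cdot\|_\infty$.

\begin{definition}
Let $E_k$ be the set of configurations $\omega$ for which the cluster of $0$ in $\omega\cup\{0\}$ contains a point $y$ with $\|y\|_\infty\ge k$, and let $E_\infty=\bigcap_kE_k$. Set
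\[
\theta_k(\lambda)=\PP(\Po\in E_k),\quad\theta(\lambda)=\PP(\Po\in E_\infty),\quad\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}.
\]
\end{definition}

\begin{definition}
Let $Q_s=[0,s]^2$. Let $N_s$ be the number of points of $\Po\cap Q_s$ and $L_s$ the order of its largest cluster. Let $L(n,s)$ be the order of the largest cluster of $n$ independent uniform points of $Q_s$.
\end{definition}

\subsection{Some Important Results}

\begin{theorem}\label{known}
The following facts are known. In (b)--(d), $\lambda>\lambda_c$ is fixed.
\begin{enumerate}
\item[(a)] \cite[Chs.\ 3, 4]{Meester} We have $0<\lambda_c<\infty$. The function $\theta$ is continuous, $\theta(\lambda_c)=0$, and $\theta(\lambda)\to1$ as $\lambda\to\infty$. For $\lambda>\lambda_c$, $\Po$ almost surely has exactly one infinite cluster.
\item[(b)] \cite[Thm.\ (3.2)]{Last} The function $\theta$ is differentiable at $\lambda$, and
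\[
\theta'(\lambda)=\int_{\mathbb R^2}\PP(\Po\cup\{x\}\in E_\infty,\ \Po\notin E_\infty)\,dx .
\]
\item[(c)] \cite{Pisztora}, \cite[Prop.\ (10.13)]{Penrose} Let $\phi_s=s/10$ or $\phi_s=s^{1/3}$. For large $s$, with probability at least $1-e^{-c\phi_s}$, one cluster of $\Po\cap Q_s$ has diameter at least $s-2$ and all others have diameter at most $\phi_s$.
\item[(d)] \cite[Thms.\ (2.1), (2.2)]{Chen}, \cite[Thm.\ (11.16)]{Penrose} There are $\beta=\beta(\lambda)>0$ and $\tau=\tau(\lambda)>0$ such that $\EE[L_s]=\lambda\theta(\lambda)s^2-\beta s+O(1)$ and
\[
\frac{L(n,\sqrt{n/\lambda})-\theta(\lambda)n}{\sqrt n}\Rightarrow\mathcal N\big(-\beta/\sqrt\lambda,\ \tau^2\big).
\]
\end{enumerate}
\end{theorem}

For the rest of this section, fix $\lambda>\lambda_c$ and write $\theta=\theta(\lambda)$, $\theta'=\theta'(\lambda)$.

\subsection{Partition into Unit Squares}

For $z\in\mathbb Z^2$, let $U_z=z+[0,1)^2$. Let $Y^k_{z,s}$ count the points $x\in\Po\cap Q_s\cap U_z$ whose cluster in $\Po\cap Q_s$ contains a point $y$ with $\|y-x\|_\infty\ge k$. Let $S^k_s=\sum_zY^k_{z,s}$. Define $Y^k_z$ in the same way, with $\mathbb R^2$ in place of $Q_s$. A path from $x$ can be stopped when it first reaches distance $k$. So $Y^k_{z,s}$ and $Y^k_z$ depend only on the points within $\|\cdot\|_\infty$-distance $k+1$ of $U_z$.

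\begin{lemma}\label{local}
For all large $k$,
\[
\PP(\Po\in E_k\setminus E_\infty)\le Ce^{-ck}\qquad\text{and}\qquad\limsup_{s\to\infty}s^{-2}\Var(L_s-S^k_s)\le Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $s\ge4k$ and $D_z=Y^k_{z,s}-Y^{k+1}_{z,s}$. If $D_z\ne0$, then some cluster of $\Po\cap Q_s$ lies in $z+[-k-1,k+2]^2$ and has diameter between $k$ and $2k+2$. The intersection of this square with $Q_s$ lies in a deterministic square $Q'\subseteq Q_s$ of side $4k$, and the cluster is also a cluster of $\Po\cap Q'$. Since $4k/10<k$ and $2k+2<4k-2$, the event in thm.\ (\ref{known})(c) fails for $Q'$. Hence $\PP(D_z\ne0)\le e^{-ck}$. As $0\le D_z\le|\Po\cap U_z|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cell}
\EE[D_z]\le\EE[D_z^2]\le Ce^{-ck}.
\end{equation}
For $U_z$ deep inside a large $Q_s$, the Mecke formula gives $\EE[D_z]=\lambda(\theta_k-\theta_{k+1})$. Summing ineq.\ \eqref{cell} over $k,k+1,\dots$ proves the first claim.

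The variables $D_z$ and $D_{z'}$ are independent if $\|z-z'\|_\infty>2k+5$. So $\Var(S^k_s-S^{k+1}_s)\le Cs^2k^2e^{-ck}$. With $K=\lfloor s/4\rfloor$, summing standard deviations gives $\Var(S^k_s-S^K_s)\le Cs^2e^{-ck}$.

It remains to compare $S^K_s$ with $L_s$. On the event in thm.\ (\ref{known})(c) with $\phi_s=s^{1/3}$, and for large $s$, the sum $S^K_s$ counts exactly the points of the long cluster, of which there are at least $s-2$. Every other cluster lies in one of $O(s^2)$ squares of side $s^{1/3}+1$ with lower left corner in $\mathbb Z^2$. By the Poisson tail bound, all of these squares hold fewer than $s-2$ points, except with probability at most $Ce^{-cs}$. Hence $\PP(L_s\ne S^K_s)\le Ce^{-cs^{1/3}}$. Both variables lie in $[0,N_s]$, so $\EE[(L_s-S^K_s)^2]\to0$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{slope}
$\theta_k'(\lambda)\to\theta'$ as $k\to\infty$.
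\end{lemma}

\begin{proof}
The event $E_k$ is increasing and depends only on the points in $\Lambda_k=[-k-1,k+1]^2$. The Margulis--Russo formula for Poisson processes \cite[Prop.\ (2.2)]{Last} gives
\[
\theta_k'(\lambda)=\int_{\Lambda_k}\PP(\Po\cup\{x\}\in E_k,\ \Po\notin E_k)\,dx .
\]
Since $E_k$ decreases to $E_\infty$, Fatou's lemma and thm.\ (\ref{known})(b) give $\liminf\theta_k'(\lambda)\ge\theta'$. Conversely, the event in the integrand implies either the corresponding event for $E_\infty$, or that $\Po\cup\{x\}\in E_k\setminus E_\infty$. So, by the Mecke formula,
\[
\theta_k'(\lambda)\le\theta'+\lambda^{-1}\EE\big[|\Po\cap\Lambda_k|\,1_{\{\Po\in E_k\setminus E_\infty\}}\big].
\]
The last term is $O(k^2e^{-ck})$, by the Cauchy--Schwarz inequality and lem.\ (\ref{local}).
\end{proof}

\subsection{Continuum Giant Component}

Let $\xi_1,\xi_2$ be independent standard normal variables. The normal limit of $L_s$ alone is \cite[Thm.\ (10.22)]{Penrose}. We need it jointly with $N_s$.

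\begin{lemma}\label{joint}
Let $\nu=\lambda s^2$. There is $\tau_0\ge0$ such that, as $s\to\infty$,
\[
\left(\frac{L_s-\theta\nu}{\sqrt\nu},\ \frac{N_s-\nu}{\sqrt\nu}\right)\Rightarrow
\left(-\frac\beta{\sqrt\lambda}+(\theta+\lambda\theta')\xi_1+\tau_0\xi_2,\ \xi_1\right).
\]
\end{lemma}

\begin{proof}
Fix $k$. Apart from $O(s)$ cells near the boundary, whose total contribution has variance $O(s)$, the pair $(S^k_s,N_s)$ is a sum over a lattice square of the field $(Y^k_z,|\Po\cap U_z|)$. This field is stationary and finitely dependent, with all moments finite. By the central limit theorem for such fields,
\[
s^{-1}\big(S^k_s-\EE[S^k_s],\ N_s-\nu\big)\Rightarrow\mathcal N(0,\Sigma^k),
\]
and the covariance matrices converge to $\Sigma^k$. Here $\Sigma^k_{22}=\lambda$. Also $\Sigma^k_{12}=\Cov(Y^k_0,|\Po\cap\Lambda|)$, where $\Lambda$ is any finite union of cells that determines $Y^k_0$. Conditioning on $|\Po\cap\Lambda|$ and differentiating the Poisson weights shows that this covariance is $\lambda\frac d{d\lambda}\EE[Y^k_0]$. By the Mecke formula, $\EE[Y^k_0]=\lambda\theta_k(\lambda)$. So, by lem.\ (\ref{slope}),
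\[
\Sigma^k_{12}=\lambda\big(\theta_k(\lambda)+\lambda\theta_k'(\lambda)\big)\to\lambda(\theta+\lambda\theta').
\]
By lem.\ (\ref{local}), $(\Sigma^k_{11})^{1/2}$ is a Cauchy sequence, so $\Sigma^k$ has a limit $\Sigma$. The same lemma shows that the $L^2$ distance between $s^{-1}(L_s-\EE[L_s])$ and $s^{-1}(S^k_s-\EE[S^k_s])$ tends to $0$, when first $s\to\infty$ and then $k\to\infty$. Therefore
\[
s^{-1}\big(L_s-\EE[L_s],\ N_s-\nu\big)\Rightarrow\mathcal N(0,\Sigma).
\]
Divide by $\sqrt\lambda$ and insert the mean from thm.\ (\ref{known})(d).
\end{proof}

\begin{lemma}\label{fixed}
Suppose $\nu_n=\lambda s_n^2$ satisfies $(n-\nu_n)/\sqrt{\nu_n}\to u\in\mathbb R$. Then
\[
\frac{L(n,s_n)-\theta\nu_n}{\sqrt{\nu_n}}\Rightarrow-\frac\beta{\sqrt\lambda}+(\theta+\lambda\theta')u+\tau\xi_2 .
\]
\end{lemma}

\begin{proof}
We argue as in \cite{Nerman,Janson}. Given $N_s=j$, the variable $L_s$ is distributed as $L(j,s)$. Adding a point cannot shrink the largest cluster, so $L(j,s)$ is stochastically non-decreasing in $j$.

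Let $g$ be bounded, continuous and non-decreasing, and let $J=[u+\delta,u+2\delta]$ with $\delta>0$. For large $n$, the condition $(N_{s_n}-\nu_n)/\sqrt{\nu_n}\in J$ forces $N_{s_n}\ge n$. Hence
\[
\EE\Big[g\Big(\frac{L(n,s_n)-\theta\nu_n}{\sqrt{\nu_n}}\Big)\Big]\le
\EE\Big[g\Big(\frac{L_{s_n}-\theta\nu_n}{\sqrt{\nu_n}}\Big)\ \Big|\ \frac{N_{s_n}-\nu_n}{\sqrt{\nu_n}}\in J\Big].
\]
By lem.\ (\ref{joint}), the right side converges to
\[
\EE\big[g\big(-\beta/\sqrt\lambda+(\theta+\lambda\theta')\xi_1+\tau_0\xi_2\big)\mid\xi_1\in J\big].
\]
The interval $[u-2\delta,u-\delta]$ gives the corresponding lower bound. Such functions $g$ determine weak convergence, so letting $\delta\to0^+$ proves the lemma with $\tau_0$ in place of $\tau$. Taking $\nu_n=n$ and comparing with thm.\ (\ref{known})(d) shows that $\tau_0=\tau$.
\end{proof}

\section{Giant Component: Sharp Threshold and Critical Radius Calculations}\label{calc}

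For $\rho\in(0,1)$, let $\A^r_{[n,\rho]}$ be the event that some component of $G(\X_n;r)$ has at least $\rho n$ vertices. Write $r_0(n,\rho)$ and $\Delta(n,\rho,\epsilon)$ for its critical radius and interval length, and $\Phi$ for the standard normal distribution function. By thm.\ (\ref{known})(a) and prop.\ (\ref{positive}), there is exactly one $\lambda>\lambda_c$ with $\theta(\lambda)=\rho$, and the constants
\[
\mu=\frac{\beta(\lambda)}{2\lambda\,\theta'(\lambda)},\qquad\sigma=\frac{\tau(\lambda)}{2\sqrt\lambda\,\theta'(\lambda)}
\]
are positive and finite.

\begin{theorem}\label{gauss}
Let $d=2$ and $\rho\in(0,1)$. For every $t\in\mathbb R$,
\[
\PP\big(\A^{r}_{[n,\rho]}\big)\to\Phi\Big(\frac{t-\mu}\sigma\Big)\qquad\text{when }r=\sqrt{\frac\lambda n}+\frac tn\text{ and }n\to\infty .
\]
Consequently, for every fixed $\epsilon\in(0,\frac12)$,
\[
r_0(n,\rho)=\sqrt{\frac\lambda n}+\frac{\mu+o(1)}n,\qquad
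\Delta(n,\rho,\epsilon)=\frac{2\sigma\,\Phi^{-1}(1-\epsilon)+o(1)}n .
\]
\end{theorem}

\begin{proof}
Let $s_n=1/r$. By scaling, $\PP(\A^r_{[n,\rho]})=\PP(L(n,s_n)\ge\rho n)$. Moreover,
\[
\nu_n=\lambda s_n^2=n\Big(1+\frac t{\sqrt{\lambda n}}\Big)^{-2}=n-2t\sqrt{n/\lambda}+O(1).
\]
So lem.\ (\ref{fixed}) applies, with $u=2t/\sqrt\lambda$ and $\theta=\rho$. The event $\{L(n,s_n)\ge\rho n\}$ can be written as
\[
\frac{L(n,s_n)-\rho\nu_n}{\sqrt{\nu_n}}\ge\rho\,\frac{n-\nu_n}{\sqrt{\nu_n}},
\]
where the right side tends to $\rho u$. Since $\tau>0$, its probability tends to
\[
\PP\Big(-\frac\beta{\sqrt\lambda}+\lambda\theta'u+\tau\xi_2\ge0\Big)
=\Phi\Big(\frac{2\sqrt\lambda\,\theta't-\beta/\sqrt\lambda}{\tau}\Big)=\Phi\Big(\frac{t-\mu}\sigma\Big).
\]
The limit is continuous and strictly increasing in $t$, so the quantiles converge as well. This gives the last two formulas.
\end{proof}

The shift $\mu/n$ comes from the boundary term in $\EE[L_s]$. It has the same order as the interval, so the boundary of the square cannot be neglected at this precision.

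\section{Conclusions}

The longest possible sharp threshold interval of an increasing graph property, for $n$ uniform points in $[0,1]^d$, was shown to have order $(\log(1/\epsilon)/n)^{1/d}$ in each dimension $d\ge2$, for all small $\epsilon\ge e^{-n}$. This closes the gap between the upper and lower bounds of \cite{Goel}. For the merging of a fixed proportion of planar data into one cluster, the transition was shown to be Gaussian, on an interval of order $1/n$ in place of the order $n^{-1/2}\log^{1/4}n$ given in \cite{Murphy}.

\section{Appendix}

\subsection{Entropy}

\begin{proposition}\label{entropy}
For $1<p\le2$ and $h\ge0$, we have $h\log h-(h-1)\le|h-1|^p/(p-1)$.
\end{proposition}

\begin{proof}
If $h\le1$, then $h\log h\le h(h-1)$, so the left side is at most $(h-1)^2\le|h-1|^p$. If $h>1$, the left side equals $\int_0^{h-1}\log(1+w)\,dw$. With $q=p-1\in(0,1]$, we have $\log(1+w)\le((1+w)^q-1)/q\le w^q/q$. Integration gives the claim.
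\end{proof}

\subsection{Percolation Probability}

\begin{proposition}\label{positive}
$\theta'(\lambda)>0$ for $\lambda>\lambda_c$.
\end{proposition}

\begin{proof}
Let $D(y)$ be the Euclidean distance from $y$ to the infinite cluster of $\Po$. With positive probability, $D(0)>2$. The function $D$ is continuous and vanishes somewhere, so the open set $\{y:1<D(y)<2\}$ is then non-empty. By Fubini's theorem and stationarity, $\PP(1<D(0)<2)>0$.

On this event, $\Po\notin E_\infty$, and the infinite cluster has a point $w$ with $|w|<2$. The points $x$ within distance $1$ of both $0$ and $w$ form a set of positive area, and each satisfies $\Po\cup\{x\}\in E_\infty$. So the integral in thm.\ (\ref{known})(b) is positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bobkov} S. G. Bobkov and F. G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields} 114 (1999).

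\bibitem{Cai} H. Cai, X. Jia and M. Sha. Critical sensor density for partial connectivity in large area wireless sensor networks. \emph{ACM Trans. Sensor Networks} 7 (2011).

\bibitem{Chen} G. Chen, C. Yao and T. Guo. The asymptotic size of the largest component in random geometric graphs with some applications. \emph{Adv. in Appl. Probab.} 46 (2014). arXiv:1311.0984.

\bibitem{Cheng} X. Cheng, F. Otto, M. Palmieri and A. Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026).

\bibitem{Eldan} R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230 (2022).

\bibitem{Goel} A. Goel, S. Rai and B. Krishnamachari. Monotone properties of random geometric graphs have sharp thresholds. \emph{Ann. Appl. Probab.} 15 (2005), 2535--2552.

\bibitem{Janson} S. Janson. Monotonicity, asymptotic normality and vertex degrees in random graphs. \emph{Bernoulli} 13 (2007).

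\bibitem{Last} G. Last, M. D. Penrose and S. Zuyev. On the capacity functional of the infinite cluster of a Boolean model. \emph{Ann. Appl. Probab.} 27 (2017). arXiv:1601.04945.

\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{Leighton} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989).

\bibitem{Mazya} V. Maz'ya. \emph{Sobolev Spaces}, 2nd ed. Springer, 2011.

\bibitem{Meester} R. Meester and R. Roy. \emph{Continuum Percolation}. Cambridge University Press, 1996.

\bibitem{Murphy} R. A. Murphy. A critical connectivity radius for segmenting randomly-generated, high dimensional data points. arXiv preprint (2016).

\bibitem{Narayanan} B. Narayanan. Thresholds for geometric graphs. arXiv:2605.21480 (2026).

\bibitem{Nerman} O. Nerman. Stochastic monotonicity and conditioning in the limit. \emph{Scand. J. Statist.} 25 (1998).

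\bibitem{Penrose} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{Pisztora} M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. \emph{Adv. in Appl. Probab.} 28 (1996).

\bibitem{Shor} P. W. Shor and J. E. Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.} 19 (1991).

\bibitem{Talagrand} M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3 (1993).

\end{thebibliography}

\end{document}
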